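# Direction-based Bargaining with Nonconvex Losses: A Counterexample, the Optimal Rate, and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

The Direction-based Bargaining Solution (DiBS) balances tasks using only normalized gradients and preferred states, so monotonic rescalings of the losses do not affect it. The main theorem of Murthy et al. (2025) asserts that bounded DiBS iterates accumulate at a zero of the DiBS field, even for nonconvex losses. We show that this fails already for two strongly convex losses, and we determine what holds in its place. For coercive, continuously differentiable losses with a bounded Pareto stationary set, DiBS solutions exist and can be approached from direction queries alone. For smooth losses satisfying an error bound in fixed dimension $n$, accuracy $\epsilon$ costs $\Theta(\epsilon^{-(n-1)})$ queries with three or more tasks, and $\Theta(\epsilon^{-(n-2)})$ queries with two tasks and $n\ge3$. The lower bounds allow randomization and access to all derivatives. Finally, we give a local iteration with the same fixed points and invariance as DiBS. It approaches Pareto stationarity at a dimension-free rate, with no boundedness assumption.

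## 1 Introduction

In multi-task learning (MTL), the scale of each loss is often a matter of convention, and it should not decide which task is favored. DiBS (Gupta et al., 2025) removes this dependence. It weights each task's normalized gradient by the distance to that task's preferred state.

Murthy et al. (2025, Theorem 1) state that, for nonconvex losses and Robbins–Monro stepsizes, every bounded DiBS sequence has a subsequence converging to a Pareto stationary point at which the DiBS field vanishes. *The vanishing of the field is what makes this a bargaining guarantee.* Pareto stationarity alone holds at the minimizer of any single task. We ask three questions.

1. *Does DiBS itself satisfy this guarantee?*

   **Contribution 1.** It does not. For two smooth, strongly convex losses on $\mathbb R^3$, DiBS can remain in a compact set containing no Pareto stationary point (Theorem 1). This also contradicts the strongly convex guarantee of Gupta et al. (2025).

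2. *Can another method reach a DiBS solution from the same information, and at what cost?*

   **Contribution 2.** We prove existence and convergence without convexity or any assumption on iterates. We also determine the optimal rate, which has one exponent for two tasks and another for three or more (Theorem 2). This is our main result.

3. *What survives in high dimension?*

   **Contribution 3.** We modify the DiBS step while keeping its fixed points and invariance. The new iteration has a dimension-free rate to Pareto stationarity, and it can converge only to a DiBS solution (Theorem 3).

## 2 On related work and direction-based bargaining

### 2.1 Related literature

The closest works are Gupta et al. (2025) and Murthy et al. (2025). Neither gives a rate, and the former lists non-asymptotic guarantees and the removal of strong convexity as open directions. Navon et al. (2022) use Nash bargaining for MTL, under a linear independence assumption on the gradients.

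Multiple-gradient descent (MGDA; Fliege and Svaiter, 2000; Désidéri, 2012) reaches Pareto stationarity at rate $O(K^{-1/2})$ in $K$ steps (Fliege et al., 2019). Hu et al. (2026) extend this rate to all non-conflicting convex combinations of gradients. These guarantees do not say which Pareto stationary point is selected. Ye and Liu (2022) combine common descent with a preference direction, and Section 5 borrows this idea. Their preference direction is a gradient, while the DiBS field generally is not.

The query complexity of Brouwer's theorem in dimension $n$ is $\Theta(\epsilon^{-(n-1)})$ (Hirsch et al., 1989; Chen and Deng, 2008), also with randomization (Chen and Teng, 2007). Our upper bounds use the same divide-and-conquer principle, in the form of degree bisection (Kearfott, 1979). Bernasconi et al. (2026) transfer Brouwer hardness to min-max optimization.

These lower bounds do not apply directly to DiBS, whose field is generated by as few as two scalar functions. We bridge the gap with the corrugation technique of convex integration (Gromov, 1986).

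### 2.2 Preliminaries on direction-based bargaining

A game consists of $N\ge2$ losses $\ell_i:\mathbb R^n\to\mathbb R$ with known preferred states $p_i$. With the convention $0/0=0$, write

$$g_i=\nabla\ell_i,\qquad u_i=\frac{g_i}{\|g_i\|},\qquad d_i(x)=\|x-p_i\|,\qquad h=\sum_{i=1}^N d_iu_i .$$

DiBS is the iteration $x_{k+1}=x_k-\alpha_kh(x_k)$. The Robbins–Monro conditions are $\alpha_k>0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. A *direction query* at $x$ returns $u_1(x),\dots,u_N(x)$.

**Assumption 1.** Each $\ell_i$ is continuously differentiable and bounded below, and $p_i$ is a local minimizer of $\ell_i$.

**Definition 1 (Pareto stationarity).** Let $\mathcal G(x)$ be the distance from $0$ to $\operatorname{conv}\{g_i(x)\}$. The point $x$ is Pareto stationary if $\mathcal G(x)=0$.

**Definition 2 (DiBS solution).** The point $x$ is a DiBS solution if

$$\|h(x)\|\le\rho(x):=\sum_{i:\,g_i(x)=0}d_i(x).$$

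Every DiBS solution is Pareto stationary. The condition is just $h(x)=0$, unless $x$ is a critical point of some $\ell_i$ other than $p_i$. At such a point $u_i$ can be discontinuous, and the definition lets it take any value in the unit ball.

Some allowance of this kind is needed. For example, take $n=1$, $p_1=-1$, $\ell_2=(x-1)^2$, $\ell_1'(0)<0$ and $\ell_1'(1)\ne0$. Then $h$ has no zero.

We will use the following consequence of Assumption 1:

$$\limsup_{y\to x}\|h(y)-h(x)\|\le\rho(x).\tag{1}$$

**Remark 1 (Invariance).** Replacing $\ell_i$ by $\varphi_i\circ\ell_i$, where $\varphi_i\in C^1$ and $\varphi_i'>0$, leaves $u_i$ and $p_i$ unchanged. All our algorithms use only these data. Their hypotheses therefore need to hold for just one representation of the losses.

## 3 Does DiBS converge?

The following theorem is proved in Appendix A.

**Theorem 1.** *There are two strongly convex $C^\infty$ losses on $\mathbb R^3$ with Lipschitz gradients, a compact set $\mathcal T$ with nonempty interior, and $\bar\alpha>0$ with the following properties.*

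1. *The set $\mathcal T$ contains no Pareto stationary point.*
2. *If $x_1\in\mathcal T$ and $0<\alpha_k\le\bar\alpha$ for all $k$, then all DiBS iterates lie in $\mathcal T$.*

With $\alpha_k=\bar\alpha/k$, the hypotheses of Murthy et al. (2025, Theorem 1) and Gupta et al. (2025, Theorem 1, part 4) hold, and both conclusions fail. Applying $\log(1+\cdot)$ to the losses gives a nonconvex example with the same iterates.

The gap in the proof of Murthy et al. is in their Case 1. It bounds the number of iterations in every excursion from a ball by one constant, but this number can diverge as the stepsizes vanish. Theorem 1 does not concern their experiments or their local variant, DiBS-MTL.

## 4 What does it cost to reach a DiBS solution?

We replace the assumption of bounded iterates by an assumption on the game.

**Assumption 2.** At least one loss is coercive, and all Pareto stationary points have norm less than a known $R$.

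**Definition 3 (Regular game).** A game is $(L,\mu)$-regular if every $g_i$ is $L$-Lipschitz and $\|g_i(x)\|\ge\mu\, d_i(x)$ for all $x$, where $\mu>0$.

Regular losses may be nonconvex. In a regular game, $h$ is Lipschitz and its zeros are exactly the DiBS solutions.

The algorithm below uses the Brouwer degree, which depends only on boundary values.

> **Algorithm 1: Degree bisection**
>
> **Input:** a map $F:Q\to\mathbb R^m$ on a cube $Q\subset\mathbb R^m$, a resolution $M=2^j$, and a tolerance $\tau\ge0$.
>
> 1. Divide $Q$ into $M^m$ cells. Let $F_M$ be the piecewise linear interpolant of $F$ on the standard triangulation. Query only the grid points on $\partial Q$.
> 2. If $\|F_M(x)\|\le\tau$ for some $x\in\partial Q$, return $x$. Otherwise, if $\deg(F_M,Q)=0$, report failure.
> 3. Halve the current box across a longest side and query the grid points on the cut. If $F_M$ has a zero on the cut, return it. Otherwise keep a half with nonzero degree.
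> 4. Repeat step 3 until one cell remains. Return a zero of $F_M$ in that cell.

Our main theorem is proved in Appendices B and C.

**Theorem 2.** *Fix $n,N\ge2$. Put $m=n$ if $N\ge3$, and $m=n-1$ if $N=2$.*

**(a) Convergence.** *Under Assumptions 1 and 2, a DiBS solution exists. Run Algorithm 1 on $h$ and $[-R,R]^n$ with $\tau=0$. It uses $O(M^{n-1})$ direction queries and succeeds for all large $M$. As $M\to\infty$, every cluster point of its outputs is a DiBS solution.*

**(b) Rate.** *Let $m\ge2$. If the game is also $(L,\mu)$-regular, then $O(\epsilon^{-(m-1)})$ direction queries deterministically find $x$ with $\|h(x)\|\le\epsilon$. The constant depends only on $n,N,L/\mu,R$ and the preferred states.*

**(c) Optimality.** *Let $m\ge2$. There are $L,\mu,R$ and preferred states, all independent of $\epsilon$, for which the task in (b) requires $\Omega(\epsilon^{-(m-1)})$ queries in the worst case. This holds for randomized algorithms with success probability $2/3$, even if the losses are $C^\infty$ and each query returns their values and all their derivatives.*

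Thus the conclusion sought by Murthy et al. can be reached, and access to loss values would not improve the exponent. With three tasks, the exponent already equals that of a general Brouwer problem, although each loss has a single critical point. The constants in (c), including $L/\mu$, may depend on $n$ and $N$.

## 5 Adapting DiBS to high dimension

Theorem 2 rules out a dimension-free polynomial rate for $\|h\|$. We can still obtain one for $\mathcal G$, with an iteration that cannot settle at an unbalanced point.

Let $s(x)$ be the minimum-norm point of $\operatorname{conv}\{u_i(x)\}$. This is the MGDA direction for normalized gradients. Put $T_k=\sum_{j\le k}\alpha_j$ and $\gamma_k=1/(1+T_k)$. *Guarded DiBS* is the iteration

$$x_{k+1}=x_k-\alpha_kv_k,\qquad v_k=\frac{s(x_k)}{\|s(x_k)\|}+\gamma_k\frac{h(x_k)}{\sum_id_i(x_k)}.\tag{2}$$

Each step uses one direction query and a quadratic program in $N$ variables. Write

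$$\bar{\mathcal G}_K=\frac1{T_K}\sum_{k\le K}\alpha_k\mathcal G(x_k).$$

Call $x$ *strictly efficient* if no $y\ne x$ satisfies $\ell_i(y)\le\ell_i(x)$ for all $i$.

**Theorem 3.** *Suppose Assumption 1 and the Robbins–Monro conditions hold.*

**(a)** *The fixed points of (2) are exactly the zeros of $h$. If the iterates are bounded, then $\bar{\mathcal G}_K\to0$, and a subsequence converges to a Pareto stationary point.*

*Suppose also that the gradients are $L$-Lipschitz, and let $\Delta=\max_i(\ell_i(x_1)-\inf\ell_i)$.*

**(b)** *Whether or not the iterates are bounded,*

$$\bar{\mathcal G}_K\le\frac{2N}{T_K}\Big(\Delta+2L\sum_{k\le K}\alpha_k^2+L\log^2(1+T_K)\Big).$$

**(c)** *If the iterates converge, their limit is a DiBS solution.*

**(d)** *Suppose the iterates are bounded and every Pareto stationary point is strictly efficient. Then every cluster point is Pareto optimal. If $N=2$, every cluster point is also a DiBS solution. Both hypotheses hold for strictly convex losses.*

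The proof is in Appendix D. For $\alpha_k=1/(\sqrt k\log(k+1))$, part (b) gives $O(K^{-1/2}\log^3K)$. This exponent is already known for MGDA. The gain is that it holds together with (c), whereas MGDA stops at every Pareto stationary point. Part (d) shows that (2) solves the game of Theorem 1.

## 6 Conclusion

DiBS can fail to approach the Pareto stationary set, but its solution concept remains meaningful without convexity. For regular games in fixed dimension, we determined the optimal cost of computing it up to constant factors, apart from the case $n=N=2$. A guarded iteration recovers Pareto stationarity in any dimension. We leave open the optimal cost for convex losses.

## A Proof of Theorem 1

**Proof sketch.** One coordinate is held near the plane equidistant from the preferred states. Along that plane, the changing gradient norms turn the only equilibrium into a repelling focus. This traps the iterates in a thickened annulus.

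*Proof.* Write $x=(y,z)\in\mathbb R^2\times\mathbb R$. Choose a smooth, odd, nondecreasing $\sigma$ with $\sigma(t)=t$ for $|t|\le\frac12$ and $\sigma(t)=1$ for $t\ge2$. Set

$$S(t)=\int_{-2}^t(1+\sigma),\qquad H=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad b=10e_1 .$$

The function $S$ is convex and nonnegative, vanishes on $(-\infty,-2]$, and has bounded second derivative. For small $\eta>0$, with $\|w\|_H^2=w^\top Hw$, define

$$\ell_\pm=\tfrac12(1\pm z)^2+\tfrac{\eta^2}2\|y\pm(1\pm z)b\|_H^2+\eta^3S\big(\pm(y_2+z/\eta^3)\big).$$

The first two terms form a strongly convex quadratic. Hence $\ell_\pm$ is strongly convex with Lipschitz gradient. It is nonnegative and vanishes at $p_\pm=(0,\mp1)$.

Uniformly for $\|y\|\le12$ and $|z|\le\eta^{7/2}$, with $\sigma=\sigma(y_2)$,

$$\partial_z\ell_\pm=\pm(2\pm\sigma)+O(\eta^{1/2}),\qquad\nabla_y\ell_\pm=\eta^2H(y\pm b)+O(\eta^3).$$

Normalizing gives

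$$(u_\pm)_z=\pm1+O(\eta^4),\qquad(u_\pm)_y=\eta^2\frac{H(y\pm b)}{2\pm\sigma}+O(\eta^{5/2}).$$

Let $V(y)=H(y-5\sigma(y_2)e_1)$, which vanishes only at $y=0$. Since $d_+^2-d_-^2=4z$,

$$(u_++u_-)_y=\frac{4\eta^2}{4-\sigma^2}V(y)+O(\eta^{5/2}),\tag{3}$$

$$h_y=\frac{4\eta^2\sqrt{1+\|y\|^2}}{4-\sigma^2}V(y)+O(\eta^{5/2}),\qquad h_z=\frac{4z}{d_++d_-}+O(\eta^4).\tag{4}$$

Let $P=\begin{pmatrix}8&-17\\-17&55\end{pmatrix}\succ0$. Define $\mathcal T=\{q_1\le0,\ q_2\le0,\ q_3\le0\}$, where

$$q_1=1-y^\top Py,\qquad q_2=\|y\|^2-144,\qquad q_3=z^2-\eta^7 .$$

The ellipse $y^\top Py=1$ lies in the unit disc and has $y_2^2\le8/151<1/4$. On it,

$$V(y)=\begin{pmatrix}2&-9\\1&-3\end{pmatrix}y,\qquad y^\top PV(y)=-y_1^2-12y_2^2<0 .$$

On the circle $\|y\|=12$, we have $y^\top V(y)\ge144-60\sqrt5>0$.

Now fix $\eta$ small. By (4), $\nabla q_j\cdot h>0$ on $\mathcal T\cap\{q_j=0\}$ for each $j$. By (3), $u_++u_-\ne0$ on $\mathcal T$. Both gradients are nonzero there, so $\mathcal T$ contains no Pareto stationary point.

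By compactness there is $\theta>0$ such that, for each $j$, every point of $\mathcal T$ satisfies $q_j\le-\theta$ or $\nabla q_j\cdot h\ge\theta$. In both cases,

$$q_j(x-\alpha h(x))=q_j(x)-\alpha\nabla q_j(x)\cdot h(x)+O(\alpha^2)\le0$$

for all positive $\alpha$ up to a uniform $\bar\alpha$. ∎

## B Proof of Theorem 2(a) and (b)

**Proof sketch.** Outside the Pareto stationary set, $h$ can be deformed into the gradient of a coercive loss. It therefore has degree one, and bisection applies. For two tasks, the search can be confined to a hyperplane.

**Lemma 1.** *For $m\ge2$, Algorithm 1 uses $O(M^{m-1})$ queries. Suppose $F$ is $\Lambda$-Lipschitz and $\tau$ is $\Lambda$ times the cell diameter. Then every output satisfies $\|F\|\le2\tau$. The algorithm succeeds if $F$ has a zero on $\partial Q$ or $\deg(F,Q)\ne0$.*

*Proof.* By additivity of the degree, step 3 can always continue, and the last cell contains a zero of $F_M$. After $lm$ cuts, every side has $M/2^l$ cells. Each of the next $m$ cuts costs at most $(M/2^l+1)^{m-1}$ queries. Summing over $l$ gives the count.

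In the Lipschitz case $\|F-F_M\|\le\tau$, which gives the accuracy. If step 2 returns no point, the linear homotopy from $F_M$ to $F$ has no zero on $\partial Q$. The two degrees then agree. ∎

*Proof of (a).* We use the following result of Amann (1982). If $\ell\in C^1(\mathbb R^n)$ is coercive and its critical set is bounded, then $\nabla\ell$ has degree one on all large balls.

Let $\ell_1$ be coercive and $Q=[-R,R]^n$. By excision, $\deg(g_1,Q)=1$. No point of $\partial Q$ is Pareto stationary. So on $\partial Q$ the field $h$ is continuous and is a positive combination of the gradients, and $(1-t)h+tg_1$ never vanishes for $t\in[0,1]$. Since $h_M\to h$ uniformly on $\partial Q$, we get $\deg(h_M,Q)=1$ for large $M$.

The output $x^M\in Q$ satisfies

$$0\in\operatorname{conv}\{h(y):\|y-x^M\|\le2R\sqrt n/M\}.$$

By (1) and the convexity of balls, every cluster point $\bar x$ satisfies $\|h(\bar x)\|\le\rho(\bar x)$. A cluster point exists because $Q$ is compact. ∎

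*Proof of (b).* For $x\ne p_i$, regularity gives

$$\|u_i(x)-u_i(y)\|\le\frac{2\|g_i(x)-g_i(y)\|}{\|g_i(x)\|}\le\frac{2L\|x-y\|}{\mu\, d_i(x)}.\tag{5}$$

Hence $h$ is $\Lambda$-Lipschitz with $\Lambda=N(1+2L/\mu)$. Since $\deg(h,Q)=1$, Lemma 1 settles the case $N\ge3$.

Let $N=2$. If $p_1=p_2$, return that point. Otherwise, the inequality $\|h\|\ge|d_1-d_2|$ places every zero on the hyperplane $d_1=d_2$. Rotate coordinates so that this hyperplane is $x_n=c$.

Divide $[-R,R]^{n-1}\times\{c\}$ into cubes $C$ on which each $u_i$ varies by at most $1/10$. By (5), their number is bounded in terms of the stated parameters. Discard the cubes with $\|u_1+u_2\|>1/5$ at the center, since they contain no zero.

On a remaining cube, let $e$ be the value of $u_1$ at the center. Let $\Pi$ be the orthogonal projection onto $e^\perp\cong\mathbb R^{n-1}$, and put $b=(u_1-u_2)/2$. Then $\|b-e\|\le1/5$ on $C$. Near $C$,

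$$b\cdot h=(d_1-d_2)\|b\|^2 .$$

On $C$ this gives $|e\cdot h|\le\|h\|/5$, so $\|h\|\le2\|\Pi h\|$. Run Algorithm 1 on $\Pi h|_C$ with accuracy $\epsilon/2$, for every remaining cube. The total cost is $O(\epsilon^{-(n-2)})$.

It remains to show that some run succeeds. By Lemma 1, we may assume that $h$ has no zero on the relative boundary of any cube. Thicken each cube to $|x_n-c|\le t$ for small $t$. The degrees of $h$ on these boxes sum to one, so some box has nonzero degree. It contains a zero, so its cube was retained.

On this box, the linear maps $v\mapsto(\Pi v,b(x)\cdot v)$ are invertible and depend continuously on $x$. Hence $(\Pi h,(d_1-d_2)\|b\|^2)$ has nonzero degree. Its last component has the sign of $\pm(x_n-c)$, for a fixed choice of sign. The linear homotopy to

$$\big(\Pi h(x_1,\dots,x_{n-1},c),\ \pm(x_n-c)\big)$$

therefore leaves the zero set unchanged. The product formula gives $\deg(\Pi h|_C,C)\ne0$, so this run succeeds. ∎

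## C Proof of Theorem 2(c)

**Proof sketch.** We build a game whose DiBS field vanishes on an $m$-dimensional ball, and hide a discrete Brouwer problem in that ball. A few scalar losses cannot reproduce an arbitrary vector field. However, rapidly oscillating perturbations can keep the DiBS field away from zero wherever the target field is away from zero.

We use the following lower bound (Chen and Teng, 2007, Theorem 2.2). Fix $m\ge2$ and consider maps

$$f:\{-M,\dots,M\}^m\to\{0,\pm e_1,\dots,\pm e_m\}$$

such that $k+f(k)$ always lies in the grid, and points at $\ell_\infty$-distance at most one never receive opposite nonzero values. Every such $f$ has a zero, and any randomized algorithm needs $\Omega(M^{m-1})$ expected queries in the worst case to find one. Since a zero can be verified, repetition extends the bound to algorithms with success probability $2/3$.

Below, $\delta\in(0,1]$ will be proportional to $1/M$, and no constant depends on $\delta$ or $f$. A smooth function $F$ has *tame derivatives* if $\|D^kF\|_\infty\le C_k\delta^{-k}$ for all $k\ge1$. It is *tame* if this also holds for $k=0$.

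Fix a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ that equals $1$ exactly on $[0,1]$ and vanishes on $[2,\infty)$.

### C.1 Corrugations

**Lemma 2.** *There is a smooth $\omega:\mathbb C\times\mathbb R/\mathbb Z\to\mathbb C\setminus\{0\}$ with $\int_0^1\omega(q,t)\,dt=q$ for all $q$, and with $\omega(q,t)=q$ whenever $|q-1|\le\frac14$.*

*Proof.* Let $b:\mathbb R/\mathbb Z\to[0,1]$ be smooth and onto, with support of length at most $1/10$. Let $\beta:\mathbb C\to[0,1]$ be smooth, equal to $0$ for $|q-1|\le\frac14$ and to $1$ for $|q-1|\ge\frac13$. Put $e(q,t)=\exp(2\pi\mathrm i\,\beta(q)b(t))$. Its mean $\langle e\rangle$ over $t$ is within $1/5$ of $1$.

For $|q-1|<\frac12$, let $\omega_1=qe/\langle e\rangle$. It has mean $q$, and $\operatorname{Re}(\omega_1/e)>0$.

For $|q-1|>\frac13$, the loop $e$ is independent of $q$ and covers the unit circle. The means $\langle we\rangle$, over smooth positive functions $w$, form a dense convex subset of $\mathbb C$, and hence all of $\mathbb C$. Choose $w_0,\dots,w_3>0$ with $\langle w_ke\rangle=\mathrm i^k$, and set

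$$\omega_2=e\sum_{k=0}^3\Big(1+|q|^2+\tfrac12\operatorname{Re}(q\,\mathrm i^{-k})\Big)w_k .$$

It has mean $q$, and $\omega_2/e>0$. Gluing $\omega_1$ and $\omega_2$ by a partition of unity in $q$ preserves both the mean and the inequality $\operatorname{Re}(\omega/e)>0$. ∎

Let $U\subset\mathbb R^m$ be a closed ball. Consider an operator $\mathcal L\psi=\sum_jA_j(y)\partial_j\psi$ acting on maps $\psi:U\to\mathbb R^2$, where the $A_j$ are fixed smooth $m\times2$ matrices. Its symbol is $A(y,\xi)=\sum_j\xi_jA_j(y)$.

Call $\mathcal L$ *flexible* if there are vectors $\xi^1,\dots,\xi^J$ such that, at every $y\in U$, each $A(y,\xi^l)$ has rank two and their ranges together span $\mathbb R^m$.

**Lemma 3.** *Let $\mathcal L$ be flexible and $c_0>0$. Let $W:U\to\mathbb R^m$ have tame derivatives, and let $a:U\to\mathbb R^m$ be tame. Then there are a constant $c_1>0$ and a tame $\psi$, vanishing wherever $a$ does, such that*

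$$\|W(y)+a(y)\|\ge c_0\quad\Longrightarrow\quad\|W(y)+\delta\mathcal L\psi(y)\|\ge c_1 .$$

*The germ of $\psi$ at $y$ is determined by the germs of $W$ and $a$ at $y$.*

*Proof.* By Gram–Schmidt, choose smooth $2\times2$ matrices $B_l(y)$ such that $E_l=A(y,\xi^l)B_l$ has orthonormal columns. Then

$$a=\sum_lE_la_l,\qquad a_l=E_l^\top\Big(\sum_kE_kE_k^\top\Big)^{-1}a,$$

and each $a_l$ is tame. Starting from $W+\sum_lE_la_l$, we replace the terms $E_la_l$, one at a time, by terms $\delta\mathcal L\psi_l$.

Suppose the current field $X$ has tame derivatives, and that $\|X\|\ge c$ on $Z=\{\|W+a\|\ge c_0\}$ for a constant $c>0$. Identify $\mathbb R^2$ with $\mathbb C$ and define

$$\lambda(\zeta,w,t)=\big(1-\chi(4|\zeta|/c)\big)\,\zeta\,\big(\omega(q,t)-q\big),\qquad q=1-w/\zeta,$$

with $\lambda=0$ near $\zeta=0$. This function is smooth, has mean zero in $t$, and vanishes when $|w|\le|\zeta|/4$. Hence $\Gamma=\int_0^t\lambda$ is periodic in $t$. For bounded $w$, it is bounded together with all its derivatives.

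With $\zeta=E_l^\top X$ and a constant $\nu\ge1$, set

$$\psi_l(y)=\nu^{-1}B_l(y)\,\Gamma\big(\zeta(y),a_l(y),\nu\,\xi^l\cdot y/\delta\big).$$

The first derivatives of $\zeta$ and $a_l$ are $O(1/\delta)$, so the chain rule gives $\delta\mathcal L\psi_l=E_l\lambda+O(1/\nu)$ uniformly.

Consider $X-E_la_l+E_l\lambda$ at a point of $Z$.

- If $|\zeta|<c/2$, its component orthogonal to the range of $E_l$ equals that of $X$, and has norm at least $c/2$.
- If $|\zeta|\ge c/2$, its component in that range is $\zeta\,\omega(q,t)$. Here $q$ lies in a fixed compact set, so this component is bounded away from zero.

For a large constant $\nu$, the new field $X-E_la_l+\delta\mathcal L\psi_l$ is therefore bounded away from zero on $Z$. Since $\psi_l$ is tame, the new field has tame derivatives, and the induction continues.

After $J$ steps, take $\psi=\sum_l\psi_l$. Every formula is local, and $\psi_l$ vanishes wherever $a$ does. ∎

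### C.2 Games with a ball of solutions

Write $y$ for the first $m$ coordinates of $x$.

**Lemma 4.** *There are $r>0$, preferred states, a smooth field $V_0$ on $\mathbb R^m$, and a flexible $\mathcal L$ on $U=\{\|y\|\le5r\}$ with the following properties.*

1. *$V_0=0$ for $\|y\|\le r$, $\;y\cdot V_0(y)>0$ for $\|y\|>r$, and $V_0(y)=Ny$ outside $U$.*
2. *For small $\delta$, each tame $\psi$ supported in $\{\|y\|\le4r\}$ defines a regular $C^\infty$ game satisfying Assumptions 1 and 2, with constant $L,\mu,R$. The germs of the losses at $x$ are determined by the germ of $\psi$ at $y$.*
3. *For small $\epsilon$, if $\|h(x)\|\le\epsilon$ in this game, then $\|V_0(y)+\delta^2\mathcal L\psi(y)\|\le C(\epsilon+\delta^2)$.*

*Proof.* Write $\psi=(\psi^1,\psi^2)$.

**Case 1: $N\ge3$.** Let $q_{1,2}=\frac{N-2}2(-e_1\pm e_2)$, let $q_i=e_1$ for $i\ge3$, and put $p_i=-q_i$. Then $\sum q_i=0$ and $q_1\perp q_2$. The quadratic losses $Q_i(x)=q_i\cdot x+\frac12\|x\|^2$ have DiBS field $Nx$.

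We first find local losses with zero DiBS field. Consider the equations

$$\sum_it_i=0,\qquad t_i^2+\|w_i\|^2=c\,\|x+q_i\|^2\quad(1\le i\le N)$$

for $(t_1,\dots,t_N,c)$, with parameters $x\in\mathbb R^n$ and $w_i\in\mathbb R^{n-1}$. They hold at $x=0$, $(t_i,w_i)=q_i$, $c=1$.

At this point, a kernel vector of the linearization satisfies $\dot t_i=\dot c\,\|q_i\|^2/(2q_{i1})$ and $\sum\dot t_i=0$. Since $\sum_i\|q_i\|^2/q_{i1}=2-N\ne0$, the kernel is trivial. The implicit function theorem gives analytic solutions $t_i(x,w_1,\dots,w_N)$.

Let $\nabla'=(\partial_2,\dots,\partial_n)$. By the Cauchy–Kovalevskaya theorem, the system

$$\partial_1\hat\ell_i=t_i(x,\nabla'\hat\ell_1,\dots,\nabla'\hat\ell_N),\qquad\hat\ell_i=q_i\cdot x\ \text{ on }x_1=0,$$

has an analytic solution near $0$. It satisfies $\sum\hat\ell_i=0$ and $\|\nabla\hat\ell_i\|=\sqrt{c(x)}\,d_i$, so its DiBS field is zero. Also $\hat\ell_i-Q_i=O(\|x\|^2)$.

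Choose a smooth $\kappa$ with $\kappa'>0$ on $(1,5)$ and $\kappa'=0$ elsewhere. Let $V_0$ be the DiBS field of

$$\ell_i^0=Q_i+\chi\Big(\frac{\|x\|}{2r}\Big)(\hat\ell_i-Q_i)+Kr^2\kappa\Big(\frac{\|x\|}r\Big).$$

Without the last term, the field is $0$ for $\|x\|\le2r$ and $Nx$ for $\|x\|\ge4r$. In between its norm is at most $C_0r$, with $C_0$ independent of $K$ and of small $r$.

The last term adds $Kr\kappa'\hat x$ to every gradient, where $\hat x=x/\|x\|$. As $t\hat x$ is added to the gradients, $\hat x\cdot h$ changes at the rate

$$\sum_i\frac{d_i}{\|g_i\|}\big(1-(\hat x\cdot u_i)^2\big).$$

For fixed $K$, the gradients involved converge to $q_i$ uniformly on $U$ as $r\to0$. Since $q_1\perp q_2$, the rate is at least $1/2$ for small $r$. Choose $K$ with $\frac12K\min_{[2,4]}\kappa'>C_0$, and then choose $r$ small. This gives property 1.

Set $\ell_i=\ell_i^0+\delta^2\psi^i$ for $i=1,2$, and $\ell_i=\ell_i^0$ otherwise. The gradients change by $O(\delta)$. Taylor expansion gives $h=V_0+\delta^2\mathcal L\psi+O(\delta^2)$, where

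$$\mathcal L\psi=\sum_{i=1}^2\frac{d_i}{\|g_i^0\|}\big(I-u_i^0u_i^{0\top}\big)\nabla\psi^i .$$

This gives property 3.

As $r\to0$, the columns of the symbol tend uniformly to the projections of $\xi$ onto $q_1^\perp$ and $q_2^\perp$. For $\xi=e_1$, these projections form a basis of $\operatorname{span}(e_1,e_2)$. For $\xi=e_1+e_j$ with $j\ge3$, they are the same two vectors plus $e_j$. Thus $\mathcal L$ is flexible for small $r$.

**Case 2: $N=2$.** Write $x=(y,z)$ and $p_\pm=(0,\mp1)$. For small fixed $r$, put

$$\ell_\pm^0=\pm z+\tfrac12\Big(1-\chi\Big(\frac{\|x\|}r\Big)\Big)\|x\|^2\pm ry_1\chi\Big(\frac{\|x\|}{5r}\Big),$$

$$\ell_\pm=\ell_\pm^0+\delta^2\chi(|z|/\delta)\big(\psi^1(y)-z\,\partial_2\psi^2(y)\big).$$

The field

$$V_0=\nabla_y(\ell_+^0+\ell_-^0)(y,0)=\nabla\big[(1-\chi(\|y\|/r))\|y\|^2\big]$$

has property 1.

On $z=0$ we have $\partial_z\ell_\pm=\pm1-\delta^2\partial_2\psi^2$. For $y\in U$ we also have $\nabla_y(\ell_+^0-\ell_-^0)(y,0)=2re_1$. Therefore

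$$V(y):=\Big(\frac{\nabla_y\ell_+}{\partial_z\ell_+}-\frac{\nabla_y\ell_-}{\partial_z\ell_-}\Big)(y,0)=V_0+\delta^2\mathcal L\psi+O(\delta^2),$$

where $\mathcal L\psi=2\nabla\psi^1+2r(\partial_2\psi^2)e_1$. The symbol has columns $2\xi$ and $2r\xi_2e_1$. The choices $\xi=e_2$ and $\xi=e_2+e_j$, for $3\le j\le m$, show that $\mathcal L$ is flexible.

**Regularity in both cases.** Outside the ball $\|x\|\le10r$, each loss equals $\frac12\|x-p_i\|^2$ plus a constant. Inside it, for small $r$ and $\delta$, the gradient is within $\|p_i\|/10$ of $-p_i\ne0$. The perturbations are $\delta^2$ times tame functions, so their Hessians are uniformly bounded.

Hence the game is regular with constant $L$ and $\mu$, and $p_i$ is the unique minimizer of the coercive loss $\ell_i$. Pareto stationary points lie in that ball or in $\operatorname{conv}\{p_i\}$. The statement about germs is clear from the formulas. This proves property 2.

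**Property 3 in Case 2.** Suppose $\|h(y,z)\|\le\epsilon$. Since $h=2x$ outside the ball $\|x\|\le10r$, the point lies inside it. There,

$$|z|\le\frac{4|z|}{d_++d_-}=|d_+-d_-|\le\epsilon .$$

The field $h$ is $\Lambda$-Lipschitz, and $d_+=d_-\ge1$ on $z=0$. So $\|u_++u_-\|\le(1+\Lambda)\epsilon$ at $(y,0)$.

Finally, $V(y)$ is the difference of the values of the map $v\mapsto v_y/v_z$ at $u_+$ and $-u_-$. Both vectors lie in $\{\|v\|\le1,\ v_z\ge\frac12\}$, where this map is Lipschitz. Thus $\|V(y)\|=O(\epsilon)$. ∎

### C.3 The reduction

Given $f$, put $\delta=r/(2\sqrt m\,M)$. Extend $f$ to $\mathbb Z^m$ by clamping each coordinate to $[-M,M]$. Neighboring points still never receive opposite nonzero values.

Choose a smooth $\phi\ge0$ with compact support in $(-1,1)^m$ and $\sum_k\phi(\cdot-k)=1$. With $\theta=\chi(2\|y\|/r)$, define

$$G(y)=-\sum_{k\in\mathbb Z^m}\phi(y/\delta-k)f(k),\qquad a(y)=\theta\,G(y)+(1-\theta)\,\chi\Big(\frac{\|y\|}{2r}\Big)\frac y{\|y\|}.$$

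The field $a$ is tame and supported in $\{\|y\|\le4r\}$. Its germ at $y$ is determined by the values $f(k)$ with $\|y/\delta-k\|_\infty<1$, and there are at most $2^m$ of these. Call $y$ *revealing* if one of these values is zero.

Suppose $y$ is not revealing. No cancellation occurs in $G(y)$, so $\|G(y)\|_1=1$. Moreover, since $k+f(k)$ stays in the grid, $y_jG_j(y)\ge0$ whenever $|y_j|\ge M\delta$. We claim that, for small $\delta$,

$$\|V_0(y)/\delta+a(y)\|\ge\frac1{4m}.$$

- If $\|y\|\le r/2$, the field equals $G$, whose norm is at least $m^{-1/2}$.
- If $r/2\le\|y\|\le r$, the field equals $a$. A largest coordinate has $|y_j|\ge M\delta$, so $\|a\|\ge(1-\theta)m^{-1/2}$. The triangle inequality also gives $\|a\|\ge m^{-1/2}-2(1-\theta)$. One of these two bounds is at least $1/(4m)$.
- If $r\le\|y\|\le2r$, the radial component is at least $1$.
- If $\|y\|\ge2r$, the radial component is at least a positive constant times $1/\delta$.

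Apply Lemma 3 with $W=V_0/\delta$, and form the game of Lemma 4 from the resulting $\psi$. Every non-revealing $y$ then satisfies

$$\|V_0(y)+\delta^2\mathcal L\psi(y)\|\ge c_1\delta .$$

Outside $U$ this holds for small $\delta$ because $\psi=0$ and $V_0=Ny$.

Take $M=\lfloor c_2/\epsilon\rfloor$, with $c_2$ so small that $C(\epsilon+\delta^2)<c_1\delta$ for all small $\epsilon$. By Lemma 4, every $x$ with $\|h(x)\|\le\epsilon$ has a revealing $y$. Such a point yields a zero of $f$ after at most $2^m$ further queries.

Each query to the losses, including all their derivatives, can be answered with at most $2^m$ queries to $f$. The Chen–Teng bound therefore gives $\Omega(M^{m-1})=\Omega(\epsilon^{-(m-1)})$. ∎

## D Proof of Theorem 3

**Proof sketch.** To first order, the first term of (2) harms no task, and the second has vanishing weight. The cumulative weight of the second term is nevertheless infinite, which prevents convergence to an unbalanced point.

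We begin with three facts.

First, the minimum-norm property gives $u_i\cdot s\ge\|s\|^2$ for all $i$. Hence, at $x_k$,

$$\|v_k\|\le2,\qquad g_i\cdot v_k\ge\|g_i\|(\|s\|-\gamma_k).\tag{6}$$

Second,

$$\mathcal G\le\|s\|\max_i\|g_i\|.\tag{7}$$

This is trivial if some gradient vanishes. Otherwise write $s=\sum\lambda_ig_i/\|g_i\|$ with $\lambda$ in the simplex, and divide by $\sum\lambda_i/\|g_i\|\ge1/\max_i\|g_i\|$.

Third, $\Gamma_K:=\sum_{k\le K}\alpha_k\gamma_k$ is at most $\log(1+T_K)$, and it tends to infinity by the Abel–Dini theorem.

*Proof of (a).* We have $s\cdot h\ge0$. So $v_k=0$ forces $s=0$, and then $h=0$. Conversely, $h=0$ implies $0\in\operatorname{conv}\{u_i\}$, so $s=0$ and $v_k=0$.

For bounded iterates, (6), (7) and the uniform continuity of the gradients on bounded sets give

$$\sum_i\ell_i(x_{k+1})\le\sum_i\ell_i(x_k)-\alpha_k\mathcal G(x_k)+o(\alpha_k).$$

Summing and dividing by $T_K$ shows $\bar{\mathcal G}_K\to0$. Since $\mathcal G$ is continuous, some cluster point is Pareto stationary. ∎

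*Proof of (b).* Fix $i$ and put $e_k=\ell_i(x_k)-\inf\ell_i$. Smoothness gives $\|g_i(x_k)\|\le\sqrt{2Le_k}$. By (6),

$$e_{k+1}\le e_k-\alpha_k\|g_i(x_k)\|\,\|s(x_k)\|+\alpha_k\gamma_k\sqrt{2Le_k}+2L\alpha_k^2 .$$

Let $E=\max_{k\le K+1}e_k$ and $B=\Delta+2L\sum_{k\le K}\alpha_k^2$. Summing shows that both $E$ and $\sum_{k\le K}\alpha_k\|g_i(x_k)\|\|s(x_k)\|$ are at most

$$B+\Gamma_K\sqrt{2LE}\le B+E/2+L\Gamma_K^2 .$$

Both are therefore at most $2B+2L\Gamma_K^2$. Sum over $i$ and use (7). ∎

*Proof of (c).* Suppose $x_k\to\bar x$ and $\|h(\bar x)\|>\rho(\bar x)$. Define

$$\Phi=\sum_{i:\,g_i(\bar x)\ne0}\frac{d_i(\bar x)}{\|g_i(\bar x)\|}\,\ell_i .$$

Then $\nabla\Phi(\bar x)=h(\bar x)$, and $\nabla\Phi\cdot s\ge0$ everywhere. By (1),

$$\liminf_k\nabla\Phi(x_k)\cdot h(x_k)\ge\|h(\bar x)\|\big(\|h(\bar x)\|-\rho(\bar x)\big)>0 .$$

So there are $c,C>0$ with $\Phi(x_{k+1})\le\Phi(x_k)-c\,\alpha_k\gamma_k+C\alpha_k^2$ for large $k$. This forces $\Phi(x_k)\to-\infty$, a contradiction. ∎

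*Proof of (d).* We use the merit function $\Psi(x)=\sup_y\min_i(\ell_i(x)-\ell_i(y))$ studied by Tanabe et al. (2024). It is finite and satisfies

$$\Psi(x')\le\Psi(x)+\max_i\big(\ell_i(x')-\ell_i(x)\big),$$

so it is locally Lipschitz. By hypothesis it vanishes at Pareto stationary points. It is positive elsewhere, because a common descent direction exists there.

Fix $\tau>0$ and a closed ball containing the iterates. On the part of this ball where $\Psi\ge\tau$, the function $\mathcal G$ is bounded away from zero. So are all $\|g_i\|$ and, by (7), $\|s\|$. By (6), for large $k$ there are two cases.

- If $\Psi(x_k)\ge\tau$, then $\Psi(x_{k+1})\le\Psi(x_k)-c\,\alpha_k$ for a constant $c>0$.
- Otherwise, $\Psi(x_{k+1})\le\tau+O(\alpha_k)$.

Since $\sum\alpha_k=\infty$, we get $\limsup\Psi(x_k)\le\tau$. As $\tau$ was arbitrary, the compact set $\Omega$ of cluster points consists of Pareto stationary points. These are strictly efficient, hence Pareto optimal.

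Now let $N=2$. If $\Omega$ is a single point, apply (c). Otherwise, note that strict efficiency makes $\ell_1$ injective on $\Omega$, and that the increments of $\ell_1(x_k)$ tend to zero. So $\ell_1$ maps $\Omega$ homeomorphically onto the nondegenerate interval

$$I=[\liminf\ell_1(x_k),\ \limsup\ell_1(x_k)].$$

Suppose $d_1>d_2$ at some point of $\Omega$. Then there is a nondegenerate closed interval $J$ in the interior of $I$ such that $d_1>d_2$ on $\Omega\cap\ell_1^{-1}(J)$. By compactness, for large $k$ the condition $\ell_1(x_k)\in J$ implies $d_1(x_k)>d_2(x_k)$. For such $k$ we have $g_1\cdot h\ge\|g_1\|(d_1-d_2)\ge0$, and therefore

$$\ell_1(x_{k+1})\le\ell_1(x_k)+2L\alpha_k^2 .$$

These errors are summable and all increments tend to zero, so $\ell_1(x_k)$ crosses $J$ upward only finitely often. This contradicts the definition of $I$. By symmetry, $d_1=d_2$ on $\Omega$.

At a Pareto stationary point with $d_1=d_2$, either $u_1=-u_2$ or some gradient vanishes. In both cases $\|h\|\le\rho$, so the point is a DiBS solution.

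Finally, suppose the losses are strictly convex. A Pareto stationary point is the unique minimizer of a convex combination of the losses, so it is strictly efficient. Each loss has a unique minimizer and is therefore coercive. Outside a fixed ball, $g_i(x)\cdot x\ge\ell_i(x)-\ell_i(0)\ge0$. Since $v_k$ is a nonnegative combination of the gradients, $\|x_{k+1}\|^2\le\|x_k\|^2+4\alpha_k^2$ whenever $x_k$ is outside that ball. Hence the iterates are bounded. ∎
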